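# Near-Optimal Guarantees for Provably Safe Meta Reinforcement Learning: A Randomized Abstraction Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A library of local Neural Network (NN) controllers can be composed at runtime to solve reach-avoid tasks that were unknown during training. Sun, Fatnassi, Santa Cruz, and Shoukry proved that such a composition is safe and reaches the goal with a probability within $O(H(\delta_q+\delta_{\mathcal P}))$ of the optimum. Here $H$ is the horizon, and $\delta_q,\delta_{\mathcal P}$ are the grid sizes of the state and controller spaces. Keeping their grids, library, and safety guarantee, we reduce this gap for Lipschitz systems in $\mathbb R^n$ to
$$\tilde O\big(\sqrt H\,\delta_q^{1+n/2}+H\delta_q^{1+n}+\sqrt H\,\delta_{\mathcal P}\big)$$
with high probability. We represent each abstract state by one random point and select networks by a one-step look-ahead. For models that are smooth in the input, a library of affine laws improves the last term to $\sqrt H\,\delta_{\mathcal P}^2$. For $n\ge2$ and $\log^2(1/\delta_q)\lesssim H\lesssim\delta_q^{-n}$, we prove that the rate $\sqrt H\,\delta_q^{1+n/2}$ is optimal up to logarithms among methods that evaluate the model at one point per cell. Deterministic points cannot beat first order in $\delta_q$.

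## I. INTRODUCTION

Meta Reinforcement Learning (meta-RL) seeks controllers for tasks that are revealed only after training. Sun et al. [1] gave a model-based solution with formal guarantees. They partition the state space and the space of affine feedback laws, train local NNs confined to these partitions, and compose the NNs by solving a finite Markov decision process (MDP). Their main theorem [1, Thm. VI.2] bounds the resulting loss in the probability of reaching the goal. The framework was later extended to temporal logic [2].

This bound is costly to meet because it is (i) *first order in both grid sizes* and (ii) *linear in the horizon*. A loss of $\epsilon$ calls for $N\asymp(H/\epsilon)^n$ abstract states.

The same form of bound is standard for abstractions of stochastic systems [3], [4], and the rate $N^{-1/n}$ is order-optimal in general for policies that are constant on cells [5]. Higher orders are known for uncontrolled systems with smooth kernels [6] and for strongly concave problems [7]. Recent work on uncertain MDP abstractions establishes asymptotic optimality [8]. Randomized dynamic programming, introduced by Rust [9] and developed for finite horizons in [10], estimates the optimal value at the Monte Carlo rate $N^{-1/2}$. See [11] for the cost of such estimates when only a simulator is available.

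In this paper, we show that one random abstraction with $N$ states contributes only $\tilde O(\sqrt H N^{-1/2-1/n}+HN^{-1-1/n})$ to the loss, where $\tilde O$ hides logarithms. The grid rate and the Monte Carlo rate thus multiply. The bound concerns the closed-loop controller, holds at all initial states and horizons simultaneously, and requires no differentiability of the dynamics.

Several ingredients are classical. The normalized transition weights and their evaluation at arbitrary states are Rust's [9]. The integration rate $N^{-1/2-1/n}$ and the bump-function lower bound are due to Bakhvalov [12], and sampling one point per cell is Haber's rule [13]. Related rates for linear integral equations appear in [14]. We also use the total-variance argument of [15], a covering argument for Gaussian mixtures in the style of [16], and the one-sided form of the variance familiar from the Efron–Stein inequality [17]. The main new step is inequality (12), which bounds the variation of the computed value inside a cell by quantities that can be summed along the true closed-loop trajectory.

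## II. PROBLEM FORMULATION

### A. Notation

We write $\|\cdot\|$ for the Euclidean or induced norm, $|q|$ for the volume of a set $q$, and $\mathbf 1_q$ for its indicator. Also, $y^\pm=\max\{\pm y,0\}$. All sets, functions, and policies are Borel.

### B. Dynamical Model and Neural Network Controller

As in [1], the system is
$$x^{(k+1)}=f(x^{(k)},u^{(k)})+g(x^{(k)},u^{(k)}),\tag{1}$$
with states in $\mathcal X\subset\mathbb R^n$ and inputs in a set $\mathcal U\subset\mathbb R^m$ of diameter $D$. The map $f$ is known. The error $g$ takes values in a known compact set $\mathcal D$ and is modeled coordinatewise by Gaussian Process (GP) regression, with posterior mean $\mu_g$ and standard deviations $\sigma_g$.

For $\theta=(z,\sigma)$, let $t_\theta$ be the density of $\mathcal N(z,\operatorname{diag}\sigma^2)$. Let $P_\theta W$ and $\operatorname{Var}_\theta W$ be the mean and variance of a function $W$ under this density. In the learned model, the next state has density $t_{\theta(x,u)}$, where
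$$\theta(x,u)=\big(f(x,u)+\mu_g(x,u),\ \sigma_g(x,u)\big).$$
The analysis in [1] assumes that this Gaussian density exists and is Lipschitz. We state that hypothesis in terms of its parameters.

**Assumption II.1.** The map $\theta(\cdot,\cdot)$ is $L$-Lipschitz, with values in $\Theta=\mathbb R^n\times[\underline\sigma,\overline\sigma]^n$ for some $\underline\sigma>0$.

For $s\in[1,2]$, we call the model *$s$-smooth in the input* if for each $(x,u)$ there is a matrix $B$ such that
$$\|\theta(x,u')-\theta(x,u)-B(u'-u)\|\le L\|u'-u\|^s\quad\text{for all }u'\in\mathcal U.\tag{2}$$
Assumption II.1 already gives $s=1$, with $B=0$.

The set $\mathcal X$ is partitioned into $N$ cubes $q$, called cells or abstract states, of diameter at most $\delta_q$. Each boundary point is assigned to one cell. The admissible affine laws $K(x)=K'x+b$ take values in $\mathcal U$ and satisfy $\|K'\|\le\mathcal L_{\mathcal P}$. Their parameter set is divided into $M$ boxes $\mathcal P$, the controller partitions, with sides at most $\delta_{\mathcal P}$. The corresponding resolution in the input is
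$$\delta_u=\max_{\mathcal P}\sup_{K,\tilde K\in\mathcal P,\ x\in\mathcal X}\|K(x)-\tilde K(x)\|\le\sqrt{m(n+1)}\,\sup_{x\in\mathcal X}\|(x,1)\|\ \delta_{\mathcal P}.$$

A ReLU network $a$ *belongs to $\mathcal P$ on $q$* if all its affine pieces on $q$ have parameters in $\mathcal P$. It is then $\mathcal L_{\mathcal P}$-Lipschitz on $q$, and each output $a(x)$ equals $K(x)$ for some $K\in\mathcal P$.

### C. Task and Specification

A task consists of obstacles, which must never be entered, and a goal $\mathcal X_{\rm goal}$, which should be reached within $H$ steps. As in the proof of [1, Thm. VI.2], the goal is a union of cells.

We apply the backtracking procedure of [1, Alg. 2], counting the exterior of $\mathcal X$ as an obstacle. It returns an obstacle-free union of cells $\mathcal X_{\rm safe}$ and, for each of its cells, a nonempty set of partitions $P_{\rm safe}(q)$ such that
$$f(x,K(x))+\mathcal D\subseteq\mathcal X_{\rm safe}\quad\text{for }x\in q,\ K\in\mathcal P\in P_{\rm safe}(q).\tag{3}$$
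We discard unsafe goal cells and put $S=\mathcal X_{\rm safe}\setminus\mathcal X_{\rm goal}$.

A policy is *safe* if it uses only inputs $K(x)$ as in (3). Let $V^\pi_k(x)$ be the probability, in the learned model, that a policy $\pi$ started from $x$ at time $k$ reaches the goal by time $H$ without leaving $\mathcal X_{\rm safe}$. The benchmark of [1] is $V_k^*=\sup_{\pi\text{ safe}}V_k^\pi$.

### D. Main Problem

**Problem II.2.** Before the task is known, construct a library of NNs and an abstraction on the given grids. Once the task is revealed, select a network at each state and time so that the composed controller $\mathcal{NN}$ is safe and the gap $V_k^*-V_k^{\mathcal{NN}}$ is small.

## III. FRAMEWORK

Replacing a cell by its center causes an error of order $\delta_q$, and these errors can all have the same sign. With independent random points, they largely cancel. One Gaussian transition spreads over about $\delta_q^{-n}$ cells, so the cancellation gains a factor $\delta_q^{n/2}$.

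Two further steps turn this into a closed-loop guarantee. First, the best network may change inside a cell, so we select it at the measured state. Second, the value of a network varies little inside a cell whenever the value at the next step has small variance. Along a near-optimal trajectory these variances sum to $O(1)$, which replaces $H$ by $\sqrt H$ in the leading term.

Safety depends only on (3) and is unaffected by the random points.

## IV. THE ABSTRACT MODEL AND THE SET OF NEURAL NETWORKS

### A. Abstract Model

Draw one uniform point $\xi_q$ in each cell, independently. This is done once, offline. Let $\nu$ be the measure with an atom of mass $|q|$ at each $\xi_q$, together with Lebesgue measure outside $\mathcal X$. Define
$$Z(\theta)=\int t_\theta\,d\nu,\qquad \hat P_\theta W=\frac1{Z(\theta)}\int t_\theta W\,d\nu.\tag{4}$$

**Definition IV.1.** The *randomized abstract model* is the finite MDP whose states are the cells and an absorbing failure state. Under a local network $a$, it moves from $q$ to $q'$ with probability $|q'|\,t_\theta(\xi_{q'})/Z(\theta)$, where $\theta=\theta(\xi_q,a(\xi_q))$. The remaining probability goes to the failure state.

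### B. Local NNs

**Definition IV.2.** A *library* assigns to each pair $(q,\mathcal P)$ a finite nonempty set of networks that belong to $\mathcal P$ on $q$. It is *vertex-complete* if this set contains the affine laws at all vertices of $\mathcal P$.

The trained and projected networks of [1] form a library. The vertex laws alone also form one, since an affine map is a ReLU network by the identity $y=y^+-(-y)^+$. They need no training, are shared by all cells, and number at most $2^{m(n+1)}M$.

## V. THE SELECTION ALGORITHM

For $x\in q$, let $A(x)$ be the set of library networks assigned to pairs $(q,\mathcal P)$ with $\mathcal P\in P_{\rm safe}(q)$. Starting from $\hat V_H=\mathbf 1_{\mathcal X_{\rm goal}}$, define
$$\hat V_k(x)=\mathbf 1_{\mathcal X_{\rm goal}}(x)+\mathbf 1_S(x)\max_{a\in A(x)}\hat P_{\theta(x,a(x))}\hat V_{k+1}.\tag{5}$$
The right side involves only the $N$ numbers $\hat V_{k+1}(\xi_q)$. At the points $\xi_q$, (5) is the Dynamic Programming (DP) recursion of the abstract model.

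**Algorithm 1: LOOK-AHEAD-SELECTION**

1. Compute $\mathcal X_{\rm safe}$ and $P_{\rm safe}$ for the task.
2. For $k=H-1,\dots,0$, tabulate (5) at the points $\xi_q$.
3. At time $k<H$ and state $x\in S$, activate a network that attains the maximum in (5) at $x$.
4. After reaching the goal or time $H$, activate any network in $A(x)$.

With at most $A_{\max}$ networks per cell, step 2 takes $O(HN^2A_{\max})$ operations, like ordinary DP on this grid. Each execution of step 3 takes $O(NA_{\max})$ operations.

## VI. THEORETICAL GUARANTEES

### A. Safety Guarantee

The safety argument of [1] carries over.

**Theorem VI.1.** For every task and every position of the points $\xi_q$, the trajectories of (1) under Algorithm 1 that start in $\mathcal X_{\rm safe}$ avoid the obstacles forever.

Indeed, every applied input has the form in (3), so the state remains in $\mathcal X_{\rm safe}$ by induction.

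### B. Probabilistic Optimality Guarantee

From now on, $C$ and $c$ denote positive constants that depend only on $n,L,\mathcal L_{\mathcal P},\underline\sigma,\overline\sigma$. For $\beta\in(0,1)$, put
$$\lambda=\log(e+1/\delta_q),\qquad \ell=\log(N/\beta)+\lambda(\lambda+D^2)^n,$$
$$\Delta_H=\sqrt{H\ell}\;\delta_q^{1+n/2}+H\ell\,\delta_q^{1+n}.$$

**Theorem VI.2.** Suppose Assumption II.1 holds. Take either any library and $s=1$, or a vertex-complete library and a model that is $s$-smooth in the input. For each task, with probability at least $1-\beta$ over the points $\xi_q$, Algorithm 1 satisfies
$$0\le V_k^*(x)-V_k^{\mathcal{NN}}(x)\le C\big(\Delta_{H-k}+\sqrt{H-k}\;\delta_u^s\big),\tag{6}$$
$$|V_k^{\mathcal{NN}}(x)-\hat V_k(x)|\le C\Delta_{H-k},\tag{7}$$
simultaneously for all $H$, all $k\le H$, and all $x\in\mathcal X_{\rm safe}$. For every task and every position of the points, both bounds hold with $(H-k)\delta_q$ in place of $\Delta_{H-k}$.

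Thus even the worst draw retains the order of the bound in [1].

One draw also serves many tasks. By a union bound, (6) and (7) hold for $T$ tasks at once after adding $\log T$ to $\ell$. On a rectangular grid, the tasks with a box goal and at most $o$ box obstacles produce at most $(N^2+1)^{o+1}$ patterns of cells. Covering all of them adds only $O((o+1)\log(N+1))$ to $\ell$.

Our analysis also improves the guarantee for the original selection rule. We take its transition probabilities to be the Gaussian integrals over the cells. (The definition in [1] sets some of these to zero, but the proof there uses the full integrals.)

**Proposition VI.3.** Under Assumption II.1, the controller of [1, Alg. 3], which uses centers and one network per cell and time step, has gap at most $C\sqrt{H-k}\,(\delta_q+\delta_u)$ for every task.

Both results are proved in Appendix A.

## VII. LOWER BOUNDS

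A *grid method* is any procedure that learns about the model only by evaluating $\theta(x,\cdot)$ at one state per cell and at the states visited by the system. It may be adaptive and randomized, may know the task in advance, and may apply any safe input. Given the safe sets, Algorithm 1 with the vertex laws is a grid method.

**Theorem VII.1.** Let $n\ge2$ and let $\kappa$ be a sufficiently large integer. Use cells of side $1/\kappa$, put $J=\lceil\log^2\kappa\rceil$, and let $J\le H\le\kappa^n$. Each statement below holds for an obstacle-free task, an initial state, and a family of models with $m=1$, $\sigma_g\equiv1$, $\mathcal L_{\mathcal P}=0$, $D\le J^2$, $N\le\kappa^{2n}$, and $L$ bounded by an absolute constant.

(a) Every grid method has, on some model, expected gap at least $c\sqrt H\,\delta_q^{1+n/2}J^{-n-5/2}$.

(b) Every grid method that makes its per-cell evaluations deterministically before the run has, on some model, gap at least $c\,\delta_q$.

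(c) Let $s\in[1,2]$ and $1/\delta_u\in\{1,\dots,\kappa^n\}$. On some model that is $s$-smooth in the input, every selection among the vertex laws has gap at least $c\min\{1,\sqrt{H/J}\,\delta_u^s\}$.

For these families and fixed $\beta$, we have $\Delta_H=\tilde O(\sqrt H\,\delta_q^{1+n/2})$. Hence (a) matches Theorem VI.2 jointly in the horizon and the state grid, up to logarithms. Part (b) shows that a deterministic choice of points cannot attain this rate. Part (c) shows that the input term is sharp for the vertex laws. The proof is in Appendix B. We do not know whether the term $H\delta_q^{1+n}$ is needed when $H\gg\delta_q^{-n}$.

## VIII. RESULTING ABSTRACTION SIZES

For a fixed system, the following sizes suffice for a gap of $\epsilon$. We omit constants and logarithms and write $d=m(n+1)$.

| Guarantee | Abstract states $N$ | Controller partitions $M$ |
|---|---|---|
| [1, Thm. VI.2] | $(H/\epsilon)^n$ | $(H/\epsilon)^d$ |
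| Proposition VI.3 | $(H/\epsilon^2)^{n/2}$ | $(H/\epsilon^2)^{d/2}$ |
| Theorem VI.2 | $(H/\epsilon^2)^{n/(n+2)}+(H/\epsilon)^{n/(n+1)}$ | $(H/\epsilon^2)^{d/(2s)}$ |

The wheeled robot of [1] has $n=3$ and $m=1$, and $s=2$ applies if its GP posterior is smooth and nondegenerate. The number of states then drops from $H^3\epsilon^{-3}$ to $H^{3/5}\epsilon^{-6/5}+H^{3/4}\epsilon^{-3/4}$. The number of partitions drops from $H^4\epsilon^{-4}$ to $H\epsilon^{-2}$.

These comparisons are asymptotic. We have not optimized the constants, and we report no simulations. As in [1], safety concerns the true system, whereas the success probabilities concern the learned model.

## APPENDIX

### A. Proofs of Theorem VI.2 and Proposition VI.3

Write $\delta=\delta_q$. By time homogeneity, it suffices to treat $k=0$ and $H\ge1$. After enlarging $C$, a bound containing $\delta$ or $\delta_u$ is trivial unless that quantity is below a small constant, so we assume that it is.

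**Gaussian estimates.** There is a constant $r\in(0,1)$ with the following property. If $\theta,\theta'\in\Theta$, $\|\theta'-\theta\|\le2r$, and $\|y'-y\|\le2r$, then
$$|\partial t_{\theta'}(y')|\le C\,t_\theta(y)^{3/4}\tag{8}$$
for every derivative $\partial$ of order $0$, $1$, or $2$ in $(\theta',y')$.

To see this, let $E=\sum_i(y_i-z_i)^2/(2\sigma_i^2)$ and define $E'$ likewise. The left side of (8) is at most $C(1+E')^2e^{-E'}\le Ce^{-0.9E'}$, and $E'\ge0.9E-C$ when $r$ is small.

Let $W$ take values in $[0,1]$. Derivatives of $t_\theta$ in $\theta$ integrate to zero, so we may subtract the constant $P_\theta W$ from $W$ when differentiating $P_{\theta'}W$ in $\theta'$. Then (8), Cauchy–Schwarz, and $\int t_\theta^{1/2}\le C$ give
$$\|\nabla P_{\theta'}W\|+\|\nabla^2P_{\theta'}W\|\le C\sqrt{\operatorname{Var}_\theta W}\qquad(\|\theta'-\theta\|\le2r).\tag{9}$$

Applying (8) within each cell and integrating also gives three facts, for every position of the points:

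- $|Z(\theta)-1|\le C\delta\le1/2$.
- Both $P_\theta W$ and $\hat P_\theta W$ are $C$-Lipschitz in $\theta$.
- Both $t_\theta\,dy$ and $t_\theta\,d\nu$ put mass at most $Ce^{-c\rho^2}$ at distance more than $\rho$ from the mean $z$.

**Sums along a trajectory.** Fix a policy $\pi$ and an initial state $x$. Let $\tau$ be the smaller of $H$ and the first exit time from $S$. Write $\theta_k=\theta(x^{(k)},u^{(k)})$ and $\langle y\rangle=\mathbb E\sum_{k<\tau}y_k$, where the expectation is over the trajectory. For $y_k\ge0$, Cauchy–Schwarz gives $\langle\sqrt y\rangle\le\sqrt{H\langle y\rangle}$.

**Lemma A.1.** Let $W_0,\dots,W_H$ take values in $[0,1]$ and equal $\mathbf 1_{\mathcal X_{\rm goal}}$ outside $S$, with $W_H=\mathbf 1_{\mathcal X_{\rm goal}}$ everywhere. Put
$$d_k=W_k(x^{(k)})-P_{\theta_k}W_{k+1},\qquad v_k=\operatorname{Var}_{\theta_k}W_{k+1}.$$
Then:

1. $W_0(x)-V^\pi_0(x)=\langle d\rangle$ and $\langle v\rangle\le1+2\langle d^+\rangle$.
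2. If $d_k\ge-\eta\sqrt{v_k}$ for all $k<\tau$, then $V_0^\pi(x)-W_0(x)\le\eta\sqrt H$.
3. If $d_k\le\eta\sqrt{v_k}$ for all $k<\tau$, then $W_0(x)-V_0^\pi(x)\le2\eta\sqrt H$.

*Proof.* Telescoping $W_k(x^{(k)})$ gives the identity. Telescoping its square gives
$$\langle v\rangle=\mathbb E\,W_\tau(x^{(\tau)})^2-W_0(x)^2+\big\langle W_k(x^{(k)})^2-(P_{\theta_k}W_{k+1})^2\big\rangle\le1+2\langle d^+\rangle.$$
Hence $\langle\sqrt v\rangle\le\sqrt H(1+\langle d^+\rangle)$.

In part 2, we may assume $\eta\sqrt H\le1$. Then $\langle d^-\rangle-\langle d^+\rangle\le\eta\sqrt H(1+\langle d^+\rangle)-\langle d^+\rangle\le\eta\sqrt H$.

In part 3, we may assume $\eta\sqrt H\le1/2$. Rearranging $\langle d^+\rangle\le\eta\sqrt H(1+\langle d^+\rangle)$ gives the claim. ∎

**The error of one abstract transition.** For $y$ in a cell $q$, define
$$\omega_W(y)=\frac1{|q|}\int_q\big((W(y)-W(y'))^+\big)^2dy',$$
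and set $\omega_W=0$ outside $\mathcal X$.

The functions $\hat V_k$ depend on the random points, so we need a bound that is uniform over a deterministic class. Let $\mathcal F$ consist of $\mathbf 1_{\mathcal X_{\rm goal}}$ and all right sides of (5), with $\hat V_{k+1}$ replaced by any $[0,1]$-valued function and with the points in any position. This class contains every $\hat V_k$. Each member vanishes outside $\mathcal X$ and varies by at most $C\delta$ on each cell.

Put $p=\ell\delta^n$ and $\Theta_0=\theta(\mathcal X\times\mathcal U)$.

**Lemma A.2.** With probability at least $1-\beta$,
$$|\hat P_{\theta'}W-P_{\theta'}W|\le\varepsilon(\theta,W):=C\sqrt{p\,\big(P_\theta\omega_W+\delta^2\operatorname{Var}_\theta W\big)}+Cp\delta\tag{10}$$
for all $W\in\mathcal F$ and all $\theta,\theta'\in\Theta_0$ with $\|\theta-\theta'\|\le r$. For every position of the points, the left side is at most $C\delta$.

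*Proof. Step 1: a fixed pair $(\theta',W)$.* Let $\bar w=P_{\theta'}W$ and $F=t_{\theta'}(W-\bar w)$. Since $\int F\,dy=0$,
$$\hat P_{\theta'}W-P_{\theta'}W=\frac1{Z(\theta')}\sum_qY_q,\qquad Y_q=|q|F(\xi_q)-\int_qF.$$
The $Y_q$ are independent and centered. For $y,y'\in q$, write
$$F(y)-F(y')=t_{\theta'}(y')\big(W(y)-W(y')\big)+\big(t_{\theta'}(y)-t_{\theta'}(y')\big)\big(W(y)-\bar w\big).$$
For every $\theta$ within $2r$ of $\theta'$, (8) therefore gives
$$|F(y)-F(y')|\le C\,t_\theta(y)^{3/4}\big(|W(y)-W(y')|+\delta|W(y)-\bar w|\big).$$
It follows that $|Y_q|\le C\delta^{n+1}$ and $\sum_q|Y_q|\le C\delta$. This proves the last claim of the lemma.

By symmetry, $\operatorname{Var}Y_q=\frac12\iint_{q\times q}(F(y)-F(y'))^2\,dy\,dy'$ is at most the integral of the same square over the pairs with $W(y)\ge W(y')$. Also, $t_\theta^{3/2}\le Ct_\theta$, and $P_\theta(W-\bar w)^2\le C\operatorname{Var}_\theta W$ by (9). Hence
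$$\sum_q\operatorname{Var}Y_q\le C\delta^n\big(P_\theta\omega_W+\delta^2\operatorname{Var}_\theta W\big).$$
Bernstein's inequality gives, with probability at least $1-2e^{-\zeta}$,
$$\Big|\sum_qY_q\Big|\le\Big(2\zeta\sum_q\operatorname{Var}Y_q\Big)^{1/2}+C\zeta\delta^{n+1}.\tag{11}$$
This event does not involve $\theta$. With $\zeta=C\ell$, it implies (10) for all $\theta$ within $2r$ of $\theta'$.

*Step 2: a finite cover.* Put $\epsilon_0=\delta^{n+2}$. The set $\Theta_0$ is a union of $N$ sets of diameter at most $C(1+D)$. It therefore has an $\epsilon_0$-net of size at most $N(C(1+D)/\epsilon_0)^{2n}$.

Fix a net point $\theta''$. Let $B$ be the union of the cells that meet the ball of radius $C\sqrt\lambda$ about its mean. For a large enough $C$, the set $\mathcal X\setminus B$ has mass at most $\epsilon_0$ under $t_\theta\,dy$ and $t_\theta\,d\nu$ whenever $\|\theta-\theta''\|\le2r$. We now cover the restrictions of $\mathcal F$ to $B$.

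The parameters in $\Theta_B=\theta(B\times\mathcal U)$ have means in a ball of radius $C(\sqrt\lambda+D)$. Enlarging the constant gives a ball $B'$ outside which all the corresponding measures $t_\theta\,d\nu$ have mass at most $\epsilon_0$. On $B'$, their Gaussian exponents satisfy $E\le C(\lambda+D^2)$. For $j_0=\lceil C'(\lambda+D^2)\rceil$ with $C'$ large,
$$\Big|e^{-E}-\sum_{j<j_0}\frac{(-E)^j}{j!}\Big|\le\Big(\frac{eE}{j_0}\Big)^{j_0}\le e^{-j_0},\qquad e^{-j_0}\nu(B')\le C\epsilon_0.$$
The truncated density is a polynomial in $y$ with at most $(2j_0)^n$ coefficients, each a fixed function of $\theta$.

Consequently, for any $W'$ with values in $[0,1]$ and any position of the points, the function $\theta\mapsto\int t_\theta W'\,d\nu$ is within $C\epsilon_0$ of the span of these coefficients, uniformly on $\Theta_B$. These functions are bounded by $3/2$. By the volume bound in a finite-dimensional normed space, they have a uniform $C\epsilon_0$-cover of size at most $(C/\epsilon_0)^{(2j_0)^n}$.

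Apply this to both the numerator and the denominator in (4), using $Z\ge1/2$. The maximum in (5) does not increase uniform distances. We obtain a deterministic subset of $\mathcal F$, of log-cardinality at most $C\lambda(\lambda+D^2)^n$, that approximates each $W\in\mathcal F$ within $C\epsilon_0$ on $B$.

*Step 3: union bound.* Take $\zeta=C\ell$. With probability at least $1-\beta$, (11) holds for every net point and every member of its cover.

Given $(\theta,\theta',W)$, choose a net point $\theta''$ within $\epsilon_0$ of $\theta'$ and a corresponding approximant $\tilde W$. Replacing $(\theta',W)$ by $(\theta'',\tilde W)$ changes each of $\hat P_{\theta'}W$, $P_{\theta'}W$, $P_\theta\omega_W$, and $\operatorname{Var}_\theta W$ by at most $C\epsilon_0$. Since $\epsilon_0+\sqrt{p\epsilon_0}\le2p\delta$, (10) follows. ∎

**Proof of Theorem VI.2.** Fix points for which (10) holds.

*Step 1: variation inside a cell.* Let $\pi$ be any policy that selects networks $a_k\in A(x^{(k)})$. Use Lemma A.1 with $W_k=\hat V_k$, and put
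$$\alpha_k=\hat V_k(x^{(k)})-\hat P_{\theta_k}\hat V_{k+1}\ge0,\qquad \varepsilon_k=\varepsilon(\theta_k,\hat V_{k+1}),\qquad b_k=P_{\theta_k}\omega_{\hat V_{k+1}}.$$
Then $|d_k-\alpha_k|\le\varepsilon_k$, and so $\langle v\rangle\le1+2\langle\alpha+\varepsilon\rangle$.

Let $y$ lie in the cell of $x^{(k)}$. The network $a_k$ is also available at $y$, and $\theta'=\theta(y,a_k(y))$ satisfies $\|\theta'-\theta_k\|\le C\delta\le r$. By (10) and (9),
$$\begin{aligned}\hat V_k(y)\ge\hat P_{\theta'}\hat V_{k+1}&\ge P_{\theta_k}\hat V_{k+1}-\varepsilon_k-C\delta\sqrt{v_k}\\&\ge\hat V_k(x^{(k)})-\alpha_k-2\varepsilon_k-C\delta\sqrt{v_k}.\end{aligned}$$
The drop $\gamma=(\hat V_k(x^{(k)})-\hat V_k(y))^+$ is also at most $C\delta$. Therefore
$$\gamma^2\le C\delta(\alpha_k+\varepsilon_k)+C\gamma\delta\sqrt{v_k}\le C\delta(\alpha_k+\varepsilon_k)+\tfrac12\gamma^2+C\delta^2v_k.$$
Averaging over $y$ yields
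$$\omega_{\hat V_k}(x^{(k)})\le C\delta(\alpha_k+\varepsilon_k)+C\delta^2v_k.\tag{12}$$

*Step 2: summation.* The quantity $b_k$ is the conditional mean of $\omega_{\hat V_{k+1}}(x^{(k+1)})$. Moreover, $\omega_{\hat V_\tau}(x^{(\tau)})=0$, because either $x^{(\tau)}\notin\mathcal X$ or $\hat V_\tau$ is constant on its cell. Thus $\langle b\rangle\le\langle\omega_{\hat V_k}(x^{(k)})\rangle$. By (12) and the bound on $\langle v\rangle$,
$$\langle b+\delta^2v\rangle\le C\delta^2+C\delta\langle\alpha+\varepsilon\rangle.$$
Note that $\Delta_H=\delta(\sqrt{Hp}+Hp)$. The definition of $\varepsilon_k$, Cauchy–Schwarz, and the arithmetic-geometric mean inequality give
$$\langle\varepsilon\rangle\le C\sqrt{Hp\big(\delta^2+\delta\langle\alpha+\varepsilon\rangle\big)}+CHp\delta\le C\Delta_H+\tfrac12\langle\alpha+\varepsilon\rangle.$$
Hence $\langle\varepsilon\rangle\le\langle\alpha\rangle+C\Delta_H$, and every selection policy satisfies
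$$V_0^\pi-\hat V_0=-\langle d\rangle\le\langle\varepsilon\rangle-\langle\alpha\rangle\le C\Delta_H.\tag{13}$$
For Algorithm 1 we have $\alpha_k=0$, so $|V_0^{\mathcal{NN}}-\hat V_0|\le\langle\varepsilon\rangle\le C\Delta_H$. This is (7).

For arbitrary points, Lemma A.2 gives $|d_k-\alpha_k|\le C\delta$. Then (13) and (7) hold directly with $H\delta$ in place of $\Delta_H$.

*Step 3: the loss due to the library.* Let $W_k$ solve (5) with $P$ in place of $\hat P$. It is the value of a selection policy, so $W_0\le\hat V_0+C\Delta_H$ by (13).

Consider a safe input $u=K(x)$, with $x\in q\subseteq S$ and $K\in\mathcal P\in P_{\rm safe}(q)$. Put $\theta=\theta(x,u)$. We claim that
$$W_k(x)\ge P_\theta W_{k+1}-C\delta_u^s\sqrt{\operatorname{Var}_\theta W_{k+1}}.\tag{14}$$
For $s=1$, any network $a$ assigned to $(q,\mathcal P)$ has $\|a(x)-u\|\le\delta_u$, and (9) proves the claim.

For a vertex-complete library, write $K=\sum_j\gamma_jK_j$ as a convex combination of the vertices of $\mathcal P$, and put $\theta^j=\theta(x,K_j(x))$. Then $\|\theta^j-\theta\|\le L\delta_u$. The linear terms in (2) cancel, so $\|\sum_j\gamma_j\theta^j-\theta\|\le L\delta_u^s$. Taylor's formula and (9) give
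$$\sum_j\gamma_jP_{\theta^j}W_{k+1}\ge P_\theta W_{k+1}-C(\delta_u^s+\delta_u^2)\sqrt{\operatorname{Var}_\theta W_{k+1}}.$$
The left side is at most $W_k(x)$, which proves (14).

Part 2 of Lemma A.1, applied to every safe policy, now gives $V_0^*\le W_0+C\sqrt H\,\delta_u^s$. Together with (13) and (7), this proves the upper bound in (6), and likewise its version for arbitrary points. The lower bound holds because $\mathcal{NN}$ is safe. ∎

**Proof of Proposition VI.3.** Let $W_k$ be the piecewise constant extension of the abstract value function of [1]. On a cell $q\subseteq S$, it equals $\max_{\mathcal P\in P_{\rm safe}(q)}P_{\theta_{q,\mathcal P}}W_{k+1}$, where $\theta_{q,\mathcal P}$ is evaluated at the centers of $q$ and $\mathcal P$.

For $x\in q$ and $K\in\mathcal P$, we have $\|\theta(x,K(x))-\theta_{q,\mathcal P}\|\le C(\delta+\delta_u)$. Put $\eta=C(\delta+\delta_u)$ with $C$ large. By (9), every safe policy satisfies $d_k\ge-\eta\sqrt{v_k}$. The controller of [1] uses a maximizing partition, so it also satisfies $d_k\le\eta\sqrt{v_k}$. Lemma A.1 bounds its gap by $3\eta\sqrt H$. ∎

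### B. Proof of Theorem VII.1

Call a quantity *negligible* if it is $O(\kappa^{-a})$ for every $a>0$. For example, $e^{-cJ}$ times any polynomial in $\kappa$ is negligible.

**The systems.** Let $R$ be an even integer with $2\le R\le2\sqrt{H/J}$. Take
$$\mathcal X=[0,R+J]\times[0,J^2+J]\times[-J,J]^{n-2},\qquad\mathcal U=[J,J^2].$$
The admissible affine laws are the constants in $\mathcal U$. The goal is $\mathcal X\cap\{x_1\ge R\}$, and $x^{(0)}=(R/2,J,0,\dots,0)$. For a standard normal variable $w$ with density $\phi$, define
$$G(y)=2\cdot\mathbf 1_{y\ge0}+\min\{y^+,R\}+2\cdot\mathbf 1_{y\ge R},\qquad\Phi(y)=\mathbb E\,G(y+w).$$
Then $\Phi(0)<3/2$ and $\Phi(R)=R+4-\Phi(0)$. On $[0,R]$,
$$\Phi'(y)=2\phi(y)+\Pr(0<y+w<R)+2\phi(R-y)\in[1/3,3],\qquad|\Phi''|\le C.$$

Let $\psi:\mathbb R^n\to\mathbb R$ be 1-Lipschitz, with $|\psi|\le1/\kappa$, and let it vanish at $x^{(0)}$ and outside $S$. Let $\chi:\mathcal U\to[0,1/4]$ be 1-Lipschitz. Set $\mu_g=0$, $\sigma_g\equiv1$, $\mathcal D=\{0\}$, and
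$$f(x,u)=\Big(\Phi^{-1}\big(\min\{x_1,R\}+2+\psi(x)+\chi(u)\big),\ u,\ 0,\dots,0\Big).$$
This map has an absolute Lipschitz constant and takes values in $\mathcal Z=[0,R]\times\mathcal U\times\{0\}^{n-2}\subset\mathcal X$. All cells and partitions are safe, so the safe sets reveal nothing about $\psi$.

The function $\Lambda(x)=G(x_1)+\psi(x)$ takes values in $[0,R+4]$. It equals $R+4$ on the goal and $(R+4)/2$ at $x^{(0)}$. By construction, its conditional mean increment before time $\tau$ is the *drift*
$$\eta_k=\chi(u^{(k)})+\Psi\big(f(x^{(k)},u^{(k)})\big),\qquad\Psi(z)=P_{(z,\mathbf 1)}\psi.$$
Thus every policy satisfies
$$V_0^\pi(x^{(0)})\le\frac12+\frac{\langle\eta\rangle}{R+4}.\tag{15}$$

**Lemma B.1.** Suppose that at every $x\in S$, some input from a fixed finite set has drift at least $\eta_*\ge0$. Then $V_0^*(x^{(0)})\ge\frac12+c\min\{1,\eta_*R\}$, up to a negligible term.

*Proof.* Apply these inputs. The conditional variance of $\Lambda(x^{(k+1)})$ lies in $[c,C]$. The lower bound holds because $G$ has slope one on a unit interval adjacent to the mean and $|\psi|\le1/\kappa$. The upper bound follows from $|G(y)-G(y')|\le|y-y'|+4$.

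Hence $\Lambda^2$ increases by at least $c$ per step in conditional mean. The expected exit time from $S$ is therefore at most $CR^2$ from any state. By Markov's inequality and the Markov property, the probability of not exiting by time $H$ is at most $2e^{-cH/R^2}$, which is negligible.

Leaving $\mathcal X$ with $x_1\ge0$ requires a noise coordinate of size at least $J$, which also has negligible probability. Outside these two events, $\Lambda(x^{(\tau)})$ equals $R+4$ on success and $0$ on failure. So (15) is an equality up to a negligible term. The Doob decomposition of $\Lambda$ also gives
$$R/2\le\mathbb E|\Lambda(x^{(\tau)})-\Lambda(x^{(0)})|\le\langle\eta\rangle+C\sqrt{\mathbb E\tau}.$$
Thus either $\langle\eta\rangle\ge R/4$, or $\mathbb E\tau\ge cR^2$ and $\langle\eta\rangle\ge c\eta_*R^2$. ∎

For parts (a) and (b), take $\chi=0$ and define the slabs
$$S_j=[0,R]\times[jJ,jJ+1]\times[0,1]^{n-2},\qquad j=1,\dots,J.$$
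Tile them by cubes $I$ of side $h$ that refine the grid. Put $\varphi_I(x)=\operatorname{dist}(x,\mathbb R^n\setminus I)$ and $w_I(z)=P_{(z,\mathbf 1)}\varphi_I$. Since $\int\varphi_I$ is a constant times $h^{n+1}$,
$$w_I(z)\le Ch^{n+1}e^{-\operatorname{dist}(z,I)^2/2},\qquad w_I(z)\ge ch^{n+1}\ \text{ if }\operatorname{dist}(z,I)\le\sqrt n.\tag{16}$$

**Part (a).** Take $R=2\lfloor\sqrt{H/J}\rfloor$ and $h=1/(\kappa J^2)$. Then $H\le JR^2$ and $Rh^{1+n/2}\le1$. Let $\psi=\sum_I\epsilon_I\varphi_I$, with independent uniform signs $\epsilon_I$.

*The optimal controller.* Fix $z_1\in[0,R]$ and put $z^j=(z_1,jJ,0,\dots,0)$. The sums $Y_j=\sum_{I\subset S_j}\epsilon_Iw_I(z^j)$ are independent and symmetric. By (16), $\mathbb EY_j^2\ge ch^{n+2}$. Since $\mathbb EY_j^4\le3(\mathbb EY_j^2)^2$, the Paley–Zygmund inequality gives $\Pr(Y_j\ge ch^{1+n/2})\ge1/24$.

Thus some $j$ satisfies this bound, except with probability $(23/24)^J$. The other slabs contribute negligibly to $\Psi(z^j)$. Since $\Psi$ is 1-Lipschitz, a union bound over an $h^{n+2}$-net of $[0,R]$ extends the conclusion to all $z_1$, outside a negligible event. The coordinate $f_1$ does not depend on $u$, so Lemma B.1 applies with the inputs $jJ$. Averaging over the signs gives
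$$\mathbb E\,V_0^*(x^{(0)})\ge\tfrac12+cRh^{1+n/2}.\tag{17}$$

*A grid method.* Whenever the method evaluates or visits a state, reveal the sign of the cube whose interior contains that state, if there is one. Given the history, all other signs remain independent and uniform. The conditional mean of $\eta_k$ is therefore
$$\sum_{I\text{ revealed}}\epsilon_Iw_I(z),\qquad z=f(x^{(k)},u^{(k)}).\tag{18}$$

For fixed $z$, the sum in (18) is a martingale in the order of revelation. At most one sign is revealed per cell evaluation, and at most $H\le\kappa^n$ more along the trajectory. By (16), the squared weights sum to at most $v=Ch^{2n+2}\kappa^n$. The inequality $\cosh y\le e^{y^2/2}$ and the maximal inequality for nonnegative supermartingales show that the sum ever exceeds $y>0$ with probability at most $e^{-y^2/(2v)}$.

Choose $y=\sqrt J\,h^{n+1}\kappa^{n/2}$. Since $n\ge2$, we have $y\le J^{-3/2}h^{1+n/2}$. Every partial sum is 1-Lipschitz in $z$ and bounded by one. A union bound over an $h^{n+2}$-net of $\mathcal Z$ shows that (18) is at most $2y$ at all times, outside a negligible event. By (15) and $H\le JR^2$,
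$$\mathbb E\,V_0^\pi(x^{(0)})\le\tfrac12+3J^{-1/2}Rh^{1+n/2}.$$
For large $\kappa$, comparison with (17) gives an average gap of at least
$$cRh^{1+n/2}\ge c\sqrt H\,\delta_q^{1+n/2}J^{-n-5/2}.$$
Some choice of signs has at least this gap.

**Part (b).** Take $R=2$ and $h=1/(2\kappa)$. Run the deterministic evaluations on the model $\psi=0$. Let $\psi_j$ be the sum of $\varphi_I$ over the cubes $I\subset S_j$ whose interiors contain no evaluated state. These include at least three quarters of the cubes in each cell of $S_j$. Under $\psi_j$, the input $jJ$ has drift at least $ch$ by (16). Hence $V_0^*(x^{(0)})\ge\frac12+ch$ by Lemma B.1.

Since $R=2$, every step leaves $S$ with probability at least $c$. The expected remaining time is thus at most $C$ from any history. Under $\psi=0$, some slab $S_j$ is therefore visited before $\tau$ with probability at most $C/J$. The runs under $0$ and $\psi_j$ coincide until that visit, so under $\psi_j$ we have $\langle\psi_j(x^{(k)})\rangle\le Ch/J$.

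Finally, $\mathbb E\,G(x_1^{(\tau)})=3+\langle\psi_j(x^{(k)})\rangle$, while $G\ge0$ everywhere and $G=6$ on the goal. The method therefore succeeds with probability at most $\frac12+Ch/J$. Its gap is at least $c\delta_q$.

**Part (c).** Take $R=2\lfloor\sqrt{H/J}\rfloor$ and $\psi=0$. Divide $\mathcal U$ into intervals of length $\delta_u$, and let
$$\chi(u)=\tfrac14\delta_u^s\sin^2(\pi u/\delta_u).$$
Then $|\partial_uf_1|\le C\delta_u^{s-1}$ and $|\partial_u^2f_1|\le C\delta_u^{s-2}$. For a step of length $y$, the Taylor remainder is at most $C\min\{\delta_u^{s-1}y,\ \delta_u^{s-2}y^2\}\le Cy^s$, so (2) holds.

Every vertex law has zero drift. By (15), every selection among them succeeds with probability at most $1/2$. The midpoint of any interval has drift $\delta_u^s/4$. Lemma B.1 gives a gap of at least $c\min\{1,R\delta_u^s\}$, where the negligible term is absorbed because $\delta_u\ge\kappa^{-n}$. Since $R\ge\sqrt{H/J}$, this proves (c). ∎
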